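# Ordered Road Shortcuts with Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

*Routing when the edge-cost floor moves during the trip*

## 1. A shortcut for a floor that moves

Suppose that a road is a chain of edges and that a query charges each edge at least some floor. Landers [1] compresses such a chain by sorting its costs, grouping them, and keeping the size and mean of each group. Sorting is harmless because the floor is the same on every edge. But a floor may rise when rain begins, with the vehicle partway along the road. It then matters where the cheap edges lie. We ask how many groups a shortcut needs when the floor moves during the trip.

Formally, fix $U>0$ and let the chain have costs $w_1,\dots,w_h\in[0,U]$, listed in road order. Edge $i$ occupies the interval $(i-1,i]$, on which we put $w(x)=w_i$. A *schedule* $k$ consists of floors and jump positions

$$k_0,\dots,k_q\in[0,U],\qquad 0=x_0\le x_1\le\dots\le x_q\le x_{q+1}=h.$$

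It applies the floor $k(x)=k_a$ between $x_a$ and $x_{a+1}$. Its jump sizes are $\delta_a=|k_a-k_{a-1}|$, which we take to be positive.

**The ordered summary.** A summary with $r$ groups is a list of pairs $(h_j,\mu_j)$, with positive integer sizes summing to $h$ and costs $\mu_j\in[0,U]$. Lay the groups along the road in the listed order. Group $j$ covers a *stretch* of length $h_j$, on which we put $\widehat w(x)=\mu_j$. The exact and summary charges are

$$C(k)=\int_0^h\max\{w(x),k(x)\}\,dx,\qquad \widehat C(k)=\int_0^h\max\{\widehat w(x),k(x)\}\,dx. \tag{1}$$

For a constant floor, these are the charges of [1]. The only additional information stored is the order of the list.

**The answer.** Define

$$\ell(\delta)=\log_2\big(2\min\{r,\,U/\delta\}\big),\qquad \Phi=\frac{hU}{r^2}+\frac hr\sum_{a=1}^q\delta_a\,\ell(\delta_a). \tag{2}$$

For every chain and every $r$, we build one summary with at most $r$ groups whose error is $O(\Phi)$ on all schedules at once. This is sharp. If $h\ge100r^2$, a single chain forces error $\Omega(\Phi)$ on every such list, for every prescribed sequence of jump sizes with total at most $U/32$.

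The sum in (2) measures entropy. If the jumps total $V$ and none is smaller than $U/r$, it equals $V\big(H+\log_2(2U/V)\big)$, where $H$ is the Shannon entropy of the proportions $\delta_a/V$. The best earlier discrepancy bound [4] gives a factor $\log r$ for every jump, however large. Here a fixed number of jumps costs only $O(hU/r)$.

## 2. What does a jump cost?

Compare how much cheap road the summary and the chain place before position $x$. With $|\cdot|$ denoting length, set

$$D(x,y)=\big|\{v\in[0,x]:\widehat w(v)\le y\}\big|-\big|\{v\in[0,x]:w(v)\le y\}\big|.$$

Write $g(z)=C(z)-\widehat C(z)$ for the error at the constant floor $z$.

**Theorem 1 (Exact error of a schedule).** *For every summary and every schedule,*

$$C(k)-\widehat C(k)=g(k_q)+\sum_{a=1}^q\int_{k_{a-1}}^{k_a}D(x_a,y)\,dy. \tag{3}$$

> A jump contributes the signed area under $D$ between the old floor and the new one. A large jump leaves room for cancellation.

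*Proof.* For $w,z\in[0,U]$ we have $\max\{w,z\}=U-\int_z^U\mathbf 1[w\le y]\,dy$. Apply this to both integrands in (1) between consecutive jumps:

$$C(k)-\widehat C(k)=\sum_{a=0}^q\int_{k_a}^U\big(D(x_{a+1},y)-D(x_a,y)\big)\,dy.$$

The term at $x_0=0$ vanishes. For $1\le a\le q$, the two terms at $x_a$ combine into the integral in (3). The remaining term is $\int_{k_q}^UD(h,y)\,dy$, which equals $g(k_q)$ by the same calculation for a constant floor. □

**Trips inside a chain.** To price a trip between two interior positions, set the floor to $U$ on the unused parts of the road. Both charges increase by the same known amount. A partial trip therefore needs only two more jumps.

## 3. A worked example and one exchange

Take the costs $(1,6,3,10)$ in road order, with $U=10$. The groups $\{1,3\}$ and $\{6,10\}$ have means two and eight. Let the floor jump from zero to ten after the second edge. The exact charge is $1+6+10+10=27$.

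With the cheap group first, the summary charges $24$. Here $D(2,y)$ equals $-1$ on $[1,2)$, equals $1$ on $[2,6)$, and vanishes elsewhere. Its area is three, as (3) requires. With the expensive group first, the summary charges $36$, so the error is $-9$. If we choose the first order with probability $3/4$, the expected error is zero.

**Exchanging two stretches.** This choice is the basic step of the construction. Rank all edges by cost, breaking ties in a fixed way. Let $S$ and $T$ be disjoint stretches, each holding some edges, and pool their contents. With probability $\theta$, give $S$ the $|S|$ lowest-ranked edges. Otherwise give it the $|S|$ highest-ranked edges. In both cases $T$ receives the rest.

The old total cost of $S$ lies between its two possible new totals. We choose $\theta$ to make it their weighted average. The exchange then has two properties:

- **(E1)** The expected total cost of each stretch is unchanged.
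- **(E2)** Afterwards, every edge in one stretch ranks below every edge in the other.

The second property makes the groups narrow. The first makes errors from different cost ranges cancel.

## 4. Build one summary for every schedule

By Theorem 1, it suffices to control $g$ and the integrals of $D$ over intervals of costs.

**Theorem 2 (One summary for all jumps).** *There is an absolute constant $c$ with the following property. For every chain and every $r\ge1$, the edges can be partitioned into at most $r$ groups, and these groups ordered, so that their sizes and means satisfy*

$$0\le g(z)\le c\,\frac{hU}{r^2},\qquad \left|\int_I D(x,y)\,dy\right|\le c\,\frac hr\,|I|\,\ell(|I|) \tag{4}$$

*for all $z\in[0,U]$, all $x\in[0,h]$, and all intervals $I\subseteq[0,U]$ of positive length. Consequently, every schedule satisfies*

$$|C(k)-\widehat C(k)|\le c\,\Phi .$$

*A randomized construction always returns such a summary and takes $O(h\log^2(h+1))$ expected time, with arithmetic and biased coins at unit cost.*

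> The summary is built without knowing the number, sizes, or positions of the jumps.

**Cells and stretches.** Rescale so that $U=1$. If $r\ge h$, keep every edge. If $r<10$, a single group satisfies (4) with $c\ge81$. Otherwise let $n=2^L$ be the largest power of two with $10n\le r$, and put

$$b=\lceil 2h/n\rceil\le 41h/r.$$

Give edge $i$, whose rank lies in $\{1,\dots,h\}$, the key

$$\frac12\left(w_i+\frac{\operatorname{rank}(i)-1}{h}\right)\in[0,1).$$

A *level-$j$ cell* is a nonempty set consisting of all edges whose keys lie in one interval $[m2^{-j},(m+1)2^{-j})$, with $m$ an integer. Keys increase with rank, so each cell is consecutive in sorted order. It has at most two children at level $j+1$.

The *range* $R_Q$ of a cell $Q$ is the half-open interval from its least cost to its greatest cost. Ranges at the same level are disjoint. Since costs and ranks increase together, a level-$j$ cell satisfies

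$$|R_Q|\le 2^{1-j},\qquad |Q|\le\lceil2^{1-j}h\rceil. \tag{5}$$

We rearrange the edges in rounds $j=0,\dots,L-1$. At the start of round $j$, each stretch has length at most $b$ and holds edges from a single level-$j$ cell. During that round, call a stretch *pure* if its edges belong to one child of the cell, and *mixed* otherwise. By (E2), an exchange within a cell leaves at most one of the two stretches mixed.

**Construction: sweep with one carry per cell**

```
01 Cut the road into ceil(h/b) stretches of at most b edges.
02 In round j = 0, ..., L-1, cut the list of stretches into
   batches of 4^j consecutive stretches; the last may be shorter.
03 In each batch, for each level-j cell, start with no carry and
   visit the cell's stretches in road order:
     skip a pure stretch;
     if there is no carry, a mixed stretch becomes the carry;
     otherwise exchange the mixed stretch with the carry, and let
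     the one still mixed, if any, be the new carry.
04 Sort each remaining carry and cut it into two pure stretches.
05 Undo and repeat 03-04 in any batch that fails test (7) below.
06 After the last round, list each stretch's (size, mean).
```

*Proof.* After each round all stretches are pure, so the next round can begin. We count the stretches, bound the effect of one round, and then add the rounds.

**Number of groups.** Let $N_j$ be the number of stretches at the start of round $j$. Initially $N_0\le n$. Each cell adds at most one stretch per batch, so

$$N_{j+1}\le N_j+2^j\lceil N_j/4^j\rceil\le(1+2^{-j})N_j+2^j.$$

Since $\prod_{j\ge0}(1+2^{-j})<5$, every $N_j$ is at most $5(n+n)\le r$.

**One round changes each count little.** Let $F_j(x,y)$ be the length of the part of $[0,x]$ occupied by edges of cost at most $y$ after $j$ rounds. For $j<L$, put $\Delta_j=F_{j+1}-F_j$.

The set of positions occupied by a level-$j$ cell $Q$ does not change during round $j$. Let $\Delta_Q$ be the contribution of those positions to $\Delta_j$. It vanishes for $y\notin R_Q$, because then either all or none of the cell's edges are counted.

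Call $x$ a *boundary* if it is an endpoint of a stretch at the start of the round. At the ends of a batch, every $\Delta_Q$ is zero.

For a boundary $x$ inside a batch, pause the sweep of $Q$ when it has visited all its stretches to the left of $x$. No edge of $Q$ has yet crossed $x$. From this moment on, the only stretch of $Q$ to the left of $x$ that can change is the present carry. Hence $|\Delta_Q(x,y)|\le b$.

Moving $x$ from a boundary into the next stretch increases both $F_j$ and $F_{j+1}$ by amounts between zero and $b$. Thus $\Delta_j$ changes by at most $b$, and only for $y$ in the range of that stretch's cell. As the ranges are disjoint,

$$|\Delta_j(x,y)|\le2b\qquad\text{for all }x,y. \tag{6}$$

This bound holds for every outcome of the coins.

**Different cells cancel.** Fix the arrangement at the start of the round and consider one attempt at a batch. For a boundary $x$ in the batch, put

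$$X_Q(x)=\int_0^1\Delta_Q(x,y)\,dy.$$

This is the decrease in the total cost of the edges of $Q$ lying to the left of $x$. It has mean zero by (E1), and $|X_Q(x)|\le b|R_Q|$. Different cells use independent coins, so these variables are independent.

The test in line 05 requires

$$\Big|\sum_{Q\le Q_0}X_Q(x)\Big|\le3b\sqrt{(j+1)2^{-j}} \tag{7}$$

for every boundary $x$ inside the batch and every level-$j$ cell $Q_0$. The cells are ordered by rank.

Hoeffding's inequality [9] says that a sum of independent mean-zero variables, bounded in absolute value by numbers $a_i$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2\sum a_i^2))$. Here (5) and the disjointness of the ranges give $\sum a_i^2\le b^22^{1-j}$. There are at most $4^j\cdot2^j$ conditions to check. An attempt therefore fails with probability at most

$$2\cdot8^j\,e^{-9(j+1)/4}<\tfrac14 .$$

Once every batch passes, consider $\int_0^z\Delta_j(x,y)\,dy$. At a boundary, it consists of a sum bounded in (7) and part of at most one further cell. That part contributes at most $b2^{1-j}$. Moving $x$ into a stretch contributes at most another $b2^{1-j}$. For all $x$ and $z$, therefore,

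$$\left|\int_0^z\Delta_j(x,y)\,dy\right|\le3b\sqrt{(j+1)2^{-j}}+4b\,2^{-j}\le9b\,2^{-j/4}.$$

Together with (6), this shows that every interval $I$ of length $\delta$ satisfies

$$\left|\int_I\Delta_j(x,y)\,dy\right|\le b\min\{2\delta,\ 18\cdot2^{-j/4}\}. \tag{8}$$

**Adding the rounds.** Use the first bound in (8) for $j<\lceil4\log_2(1/\delta)\rceil$ and the second for all later rounds. The total is at most

$$2b\delta\,\lceil4\log_2(1/\delta)\rceil+114\,b\delta .$$

Using the first bound throughout gives $2b\delta L\le2b\delta\log_2r$ instead. The smaller of these is $O(b\,\delta\,\ell(\delta))$.

Finally, replace the costs in each stretch by their mean. For a given $y$, this changes the count only at positions of the level-$L$ cell whose range contains $y$. By (5), that cell has at most $b$ edges. The replacement thus adds at most $b\delta$ to the integral over $I$. Since $D$ is the sum of all the changes made, the second bound in (4) follows.

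At a constant floor $z$, rearranging edges has no effect on the charge. Replacing a group by its mean cannot increase the charge, by convexity, and changes it only if the group has costs on both sides of $z$. All such groups lie in one level-$L$ cell. At most $b$ costs are involved, and each moves by at most $2/n$. Hence $0\le g(z)\le2b/n=O(h/r^2)$. This completes (4), and Theorem 1 gives the bound for schedules.

**Running time.** Each exchange or final cut sorts at most $2b$ edges, and $N_jb=O(h)$. To check (7), advance $x$ one stretch at a time. Each advance changes only one $X_Q$. A balanced tree over the cells maintains their largest and smallest prefix sums in $O(j+1)$ time per change. The expected number of attempts per batch is at most $4/3$. Each round thus takes $O(h\log(h+1))$ expected time, and there are at most $\log_2h$ rounds. □

## 5. Could another summary do better?

The next theorem allows any list of sizes and costs. The costs need not be means of groups of edges, and the list may be chosen with the jump sizes already known.

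**Theorem 3 (Every list of jump sizes is hard).** *There is an absolute constant $c'>0$ with the following property. Whenever $h\ge100r^2$, there is a chain of $h$ edges such that, for every summary with at most $r$ groups and all positive $\delta_1,\dots,\delta_q$ with total at most $U/32$, some nondecreasing schedule with these jump sizes satisfies*

$$|C(k)-\widehat C(k)|\ge c'\,\Phi .$$

> One sawtooth road forces both terms of the error bound, including the weight attached to each jump.

The schedules below may put several jumps at one position. The error is continuous in the positions, so distinct interior positions give the same result with a smaller constant.

*Proof.* Take $U=1$, and let $p$ be the power of two with $8r\le p<16r$. The chain repeats the costs

$$1/p,\ 2/p,\ \dots,\ 1$$

until it has $h$ edges. Fix a summary. It suffices to force each of the two terms of $\Phi$ separately.

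**The constant-floor term.** The summary has at most $r$ costs. Hence $\widehat C$, as a function of a constant floor, is affine on some interval $[z-1/p,z+1/p]\subseteq[1/2,1]$. On the other hand,

$$C(z-1/p)-2C(z)+C(z+1/p)=\sum_i\max\{1/p-|w_i-z|,\,0\}\ge\frac{\lfloor h/p\rfloor}{p}\ge\frac h{2p^2}.$$

At one of these three floors, $|g|\ge h/(8p^2)\ge h/(2048r^2)$. We realize that floor by putting all the prescribed jumps at position zero.

If $r<16$, the second term of $\Phi$ is at most a constant times the first, and the proof is complete. From now on assume $r\ge16$.

**Windows with few groups.** Choose $K\ge1$ with $4^K\le\sqrt r<4^{K+1}$. Let $\lambda$ be the largest multiple of $p$ not exceeding $h/(6r)$. The assumption on $h$ gives $\lambda\ge p$ and $\lambda\ge h/(12r)$.

Starting at position zero, mark $\lceil5r/4^K\rceil$ consecutive windows of length $4^K\lambda$. They fit in the road. Call a window *sparse* if at most $4^{K-1}$ group boundaries lie in its interior. Fewer than $4r/4^K$ windows fail this condition, so at least $r/4^K\ge4^K$ windows are sparse.

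**One jump in a sparse window.** Fix a sparse window $W$, a size $0<\delta\le1/32$, and an interval $Y=[y_0,y_0+1/2]$ with $0\le y_0\le1/32$. Put

$$B(x,y)=\int_y^{y+\delta}D(x,u)\,du.$$

For a closed interval $T$ of positions, let $M_T(y)$ and $m_T(y)$ be the maximum and minimum of $B(x,y)$ over the multiples $x$ of $p$ in $T$. Write $\omega_T=M_T-m_T$. We claim that

$$\int_Y\omega_W(y)\,dy\ge\frac{\lambda\,\delta\,\nu(\delta)}{1024},\qquad \nu(\delta)=\min\Big\{K,\ \Big\lfloor\log_4\frac1{8\delta}\Big\rfloor\Big\}. \tag{9}$$

For $0\le i\le K$, divide $W$ into intervals of length $4^i\lambda$. Let $\Omega_i$ be the average of $\int_Y\omega_T$ over these intervals.

For $i\ge1$, let $T_1,\dots,T_4$ be the consecutive quarters of such an interval $T$, and put $\Gamma_T=M_{T_3}-M_{T_1}$. We have

$$M_T\ge\tfrac12(M_{T_1}+M_{T_3})+\tfrac12|\Gamma_T|,\qquad m_T\le\tfrac12(m_{T_1}+m_{T_3}).$$

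Also $\omega_T\ge\frac12(\omega_{T_2}+\omega_{T_4})$. Averaging the two resulting bounds gives

$$\omega_T\ge\tfrac14(\omega_{T_1}+\omega_{T_2}+\omega_{T_3}+\omega_{T_4})+\tfrac14|\Gamma_T|. \tag{10}$$

In particular, $\Omega_i\ge\Omega_{i-1}\ge0$.

Now suppose $1\le i\le\nu(\delta)$ and set $s=4^{-i}/8$. Then $\delta\le s\le1/32$, and $s$ is a multiple of $1/p$. Call $y$ *clear for $T$* if both $y$ and $y+s$ lie in $Y$, and no group overlapping the interior of $T$ has its cost in $[y,y+2s]$.

Because $W$ is sparse, the average number of groups overlapping $T$ is at most $1+4^{i-1}\le4^i/2$. Each excludes a set of values $y$ of length at most $2s$. The average length of the clear set is therefore at least

$$\tfrac12-s-4^is\ge\tfrac12-\tfrac1{32}-\tfrac18>\tfrac14 .$$

Fix a clear $y$, a point $u\in[y,y+\delta]$, and a multiple $x$ of $p$ in $T$. Exactly $sx$ of the first $x$ edges have costs in $(u,u+s]$. The corresponding length for the summary does not depend on $x\in T$. Hence

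$$B(x,y+s)=B(x,y)-\delta sx+\text{a term independent of }x.$$

The quarters $T_1$ and $T_3$ are separated by a distance $4^{i-1}\lambda$. Taking maxima over them gives

$$\Gamma_T(y)-\Gamma_T(y+s)\ge\delta s\,4^{i-1}\lambda=\delta\lambda/32 .$$

Thus $|\Gamma_T(y)|+|\Gamma_T(y+s)|\ge\delta\lambda/32$ on the clear set. Integrating shows that $\int_Y|\Gamma_T|$ is at least $\delta\lambda/256$ on average over $T$. By (10), $\Omega_i\ge\Omega_{i-1}+\delta\lambda/1024$. Summing over $i$ proves (9).

The definitions also give

$$K\ge\tfrac19\log_2(2r),\qquad \nu(\delta)\ge\tfrac19\,\ell(\delta)\quad(0<\delta\le1/32). \tag{11}$$

**Assigning the jumps to windows.** Divide the prescribed jumps greedily into consecutive bundles. Start a bundle with the next jump, and append further jumps while its total stays at most $4^{-K}/8$. Two consecutive bundles together exceed this threshold. Since all jumps total at most $1/32$, there are fewer than $4^K$ bundles. Assign them, in order, to distinct sparse windows.

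A bundle of total $\delta$ either is a single jump or has $\nu(\delta)=K$. In both cases, (11) gives

$$\delta\,\nu(\delta)\ge\tfrac19\sum_{a\text{ in the bundle}}\delta_a\,\ell(\delta_a).$$

Choose the initial floor $k_0\in[0,1/2]$. Let all jumps be upward, and put the jumps of each bundle at one multiple of $p$ in its window. By Theorem 1, the error is $g(k_q)$ plus one term $B(x,k_0+y_0)$ per bundle. Here $B$ uses the bundle's total, and $y_0$ is the sum of the earlier jumps.

Form one schedule by choosing every position $x$ to maximize its term, and another by choosing every position to minimize it. Their errors differ by the sum of the quantities $\omega_W(k_0+y_0)$. Average over $k_0$ and apply (9) to each bundle. For some $k_0$, one of the two schedules has absolute error at least

$$\frac{\lambda}{9\cdot1024}\sum_a\delta_a\,\ell(\delta_a).$$

Since $\lambda\ge h/(12r)$, this forces the second term of $\Phi$. □

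**Corollary 4 (The price of $q$ jumps).** *Let $q\ge1$ and $h\ge100r^2$. Over schedules with at most $q$ jumps and total movement at most $U$, the least error that $r$ groups can guarantee on every chain is*

$$\Theta\!\left(\frac{hU}{r}\,\log\big(1+\min\{q,r\}\big)\right).$$

*For sufficiently small $\varepsilon$ and $h\ge\varepsilon^{-3}$, the number of groups needed to guarantee error $\varepsilon hU$ is*

$$\Theta\!\left(\varepsilon^{-1}\log\big(1+\min\{q,1/\varepsilon\}\big)\right).$$

*Proof.* The numbers $\delta_a/U$, together with one remainder, form a probability vector with at most $q+1$ entries. Its entropy is at most $\log_2(q+1)$, so $\sum_a\delta_a\ell(\delta_a)\le U(1+\log_2(q+1))$. The same sum is also at most $U\log_2(2r)$. Theorem 2 gives the upper bound. Theorem 3 with $\delta_a=U/(32q)$ gives the lower bound. Solving for $r$ gives the second statement. □

With no jumps, the same two theorems give error $\Theta(hU/r^2)$ and size $\Theta(\varepsilon^{-1/2})$.

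## 6. Follow a clock along a route

A query evaluates (1) in $O(r+q)$ time by scanning the groups and jumps together. Reading the list backwards serves the opposite direction of travel, with the same guarantee.

Often the floor depends on time rather than position. Let $f(t)$ be a step function with values in $[\kappa,U]$, where $\kappa>0$. Suppose it has jumps of sizes $\delta_1,\dots,\delta_q$ after the departure time, at times $\tau_1<\dots<\tau_q$. The time $t(x)$ at which a vehicle reaches position $x$ satisfies

$$t'(x)=\max\{w(x),f(t(x))\}.$$

Define $\widehat t$ in the same way from $\widehat w$, with the same departure time. The two vehicles may now meet a given jump at different places.

Let a route $P$ consist of chains $e$, each with $h_e$ edges and a summary built by Theorem 2 with budget $r_e$. Put $\beta=\max_{e\in P}h_e/r_e$ and

$$\eta(P)=c\sum_{e\in P}\frac{h_eU}{r_e^2}+c\,\beta\Big(2U+\sum_{a=1}^q\delta_a\log_2\frac{2U}{\delta_a}\Big).$$

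**Corollary 5 (Arrival-time certificate).** *The exact and summary arrival times along $P$ differ by at most*

$$Z(P)=\eta(P)\prod_{a=1}^q\Big(1+\frac{\delta_a}{\kappa}\Big).$$

*If $\widehat P$ has the earliest summary arrival and $P^*$ has the earliest exact arrival, then $\widehat P$ actually arrives at most $Z(\widehat P)+Z(P^*)$ later than $P^*$.*

> A change of floor is charged once for the route, however many shortcuts the route uses.

*Proof.* Concatenate the chains of $P$. The exact vehicle experiences the schedule $k(x)=f(t(x))$, and each jump of $f$ falls inside at most one chain.

Apply Theorem 2 to each chain entered before a position $x$. In the last of these, raise the floor to $U$ beyond $x$. That extra jump has $\delta\log_2(2U/\delta)\le2U$. Thus the exact and summary charges of $k$ on $[0,x]$ differ by at most $\eta(P)$. Writing $E(x)=|t(x)-\widehat t(x)|$, we obtain

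$$E(x)\le\eta(P)+\int_0^x\big|f(t(v))-f(\widehat t(v))\big|\,dv.$$

Jump $a$ contributes at most $\delta_a$ to the integrand, and only at positions that exactly one vehicle reaches before time $\tau_a$. These positions form an interval. If it is nonempty, it begins at the point $\xi_a$ where $\max\{t,\widehat t\}=\tau_a$. Both times grow at rate at least $\kappa$, so the interval has length at most $E(\xi_a)/\kappa$. Hence

$$E(x)\le\eta(P)+\sum_{a:\,\xi_a<x}\frac{\delta_a}{\kappa}\,E(\xi_a).$$

The points $\xi_a$ increase with $a$. Induction along them gives $E(x)\le Z(P)$ throughout the route. Applying this to $\widehat P$ and $P^*$, and comparing their summary arrivals, proves the last assertion. □

**Scope.** The lower bounds concern ordered lists of sizes and costs, rather than arbitrary data structures. The upper bounds have optimal worst-case order but need not minimize the number of groups for an individual chain. We have not optimized the constants, and we do not claim that the product in Corollary 5 is sharp.

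**Related work.** The floor model and its size-and-mean summaries come from [1]. For a constant floor, the order $\varepsilon^{-1/2}$ is known from one-dimensional hinge-loss sketching [2]. Approximate time-dependent shortcuts appear in [12], and Section 6 lets speed change within an edge as in [13].

The function $D$ is a planar discrepancy function. Aistleitner, Bilyk, and Nikolov [3] approximated any probability measure on the square by $r$ points with star discrepancy $O(\log^{3/2}r/r)$. The closest earlier result is Maga's recursive construction [4], which improves this to $O(\log r/r)$. On long chains, that bound and (3) give error $O\big(\frac hr(U+\sum_a\delta_a)\log r\big)$. Schmidt's theorem [5] shows that the logarithm cannot be removed from a pointwise bound.

Letting $|I|\to0$ in (4) recovers Maga's order of magnitude, which we do not claim as new. The new part of Theorem 2 is the cancellation over every longer interval, simultaneously and for an arbitrary chain. Gains from averaging discrepancy are classical for the uniform measure [10]. Ordering numbers so that their prefix sums follow a fractional plan, which corresponds to the single interval $I=[0,U]$, appears in [11].

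The sweep with one carry is modeled on pivotal sampling [8]. The oscillation inequality behind (10) belongs to Liardet's method, used by Tijdeman and Wagner [6] and presented by Larcher [7]. We apply it to integrated discrepancy and combine windows to match each prescribed list of jumps.

[1] J. R. Landers. Compact Road Shortcuts with Guaranteed Error. November 2026.

[2] A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff. Streaming Complexity of SVMs. arXiv:2007.03633, 2020.

[3] C. Aistleitner, D. Bilyk, and A. Nikolov. Tusnády's Problem, the Transference Principle, and Non-Uniform QMC Sampling. arXiv:1703.06127, 2017.

[4] B. Maga. The Planar Gates of Hell Problem via Recursive Matrix Sparsification. arXiv:2612.02393, 2026.

[5] W. M. Schmidt. Irregularities of Distribution VII. *Acta Arith.* 21, 1972, pp. 45–50.

[6] R. Tijdeman and G. Wagner. A Sequence Has Almost Nowhere Small Discrepancy. *Monatsh. Math.* 90, 1980, pp. 315–329.

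[7] G. Larcher. On the Star Discrepancy of Sequences in the Unit Interval. arXiv:1407.2094, 2014.

[8] J.-C. Deville and Y. Tillé. Unequal Probability Sampling Without Replacement Through a Splitting Method. *Biometrika* 85(1), 1998, pp. 89–101.

[9] W. Hoeffding. Probability Inequalities for Sums of Bounded Random Variables. *J. Amer. Statist. Assoc.* 58, 1963, pp. 13–30.

[10] H. Davenport. Note on Irregularities of Distribution. *Mathematika* 3, 1956, pp. 131–135.

[11] A. Newman, H. Röglin, and J. Seif. The Alternating Stock Size Problem and the Gasoline Puzzle. *ACM Trans. Algorithms* 14(2), 2018.

[12] G. V. Batz, R. Geisberger, S. Neubauer, and P. Sanders. Time-Dependent Contraction Hierarchies and Approximation. SEA, 2010, pp. 166–177.

[13] S. Ichoua, M. Gendreau, and J.-Y. Potvin. Vehicle Dispatching with Time-Dependent Travel Times. *European J. Oper. Res.* 144(2), 2003, pp. 379–396.
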